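# A Short Proof of the Core-Set Theorem for Minimum Enclosing Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar, Mitchell and Yıldırım showed that, for $n$ points or balls in $\mathbb{R}^d$ and $\epsilon\in(0,1)$, repeated insertion of a farthest point yields a $(1+\epsilon)$-approximate minimum enclosing ball and a core-set of size $O(1/\epsilon)$. Their algorithm solves each subproblem only to relative accuracy $\epsilon^2/163$. We give a short proof of their result for the same algorithm, with the same stopping rule and accuracy. The only geometry we use is the triangle inequality and the parallelogram law, applied directly to the centers that the algorithm computes. The proof needs no half-space lemma, duality, diameter estimate or division into rounds. As in the original, the time bound also uses the standard complexity of interior-point methods.

*Key Words and Phrases:* Minimum enclosing ball, core-sets, approximation algorithms, parallelogram law

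## 1. INTRODUCTION

The *minimum enclosing ball* (MEB) problem asks for the smallest ball that contains $n$ given points or balls in $\mathbb{R}^d$. A natural method keeps a small working set, solves the problem for that set, and adds the point farthest from the resulting center. Kumar, Mitchell and Yıldırım [9] proved that $O(1/\epsilon)$ insertions give a $(1+\epsilon)$-approximation, even though the subproblems are solved inexactly. They deduced the time bound $O\big(\frac{nd}{\epsilon}+\frac{d^2}{\epsilon^{3/2}}(\frac1\epsilon+d)\log\frac1\epsilon\big)$.

In this note we derive their two theorems from one observation: two equal balls that contain a set, and are nearly as small as possible, have nearby centers. We apply it to the balls computed in two consecutive iterations. This produces a single length $w$ that bounds the distance from the optimal radius, the stopping tolerance and the error of the solver. The radius grows by a constant times $w^2$, and a telescoping sum finishes the proof.

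**Preliminaries.** We write $B_{c,r}$ for the closed ball with center $c$ and radius $r$. The input $S$ consists of $n$ balls, possibly of radius zero, and is identified with their union. For a nonempty compact set $X$, let $\mathrm{MEB}(X)$ be its smallest enclosing ball and $r(X)$ the radius of that ball. Put $r^*=r(S)$.

A *$(1+\epsilon)$-approximation of* $\mathrm{MEB}(X)$ is a ball that contains $X$ and has radius at most $(1+\epsilon)r(X)$. A set $X\subseteq S$ with $\mathrm{MEB}(X)=B_{a,r}$ is an *$\epsilon$-core-set* of $S$ if $S\subseteq B_{a,(1+\epsilon)r}$. Time counts arithmetic operations and square roots, and logarithms in time bounds are taken to be at least 1.

**Related work.** Bădoiu, Har-Peled and Indyk [3] introduced these core-sets and obtained size $O(1/\epsilon^2)$. Their tool is the *half-space lemma* (see also [8]): every closed half-space containing the center of $\mathrm{MEB}(X)$ contains a point of $X$ on the boundary sphere. The analysis in [9] starts from this lemma. It adds a diameter estimate, a growth lemma with two cases, and two lemmas comparing exact and approximate balls, and then counts iterations in rounds of doubling accuracy.

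The closest earlier proof, and the simplest we know, is the independent one of Bădoiu and Clarkson [1], which gives size $\lceil2/\epsilon\rceil$. It bounds the new radius from below in two ways, by the half-space lemma and by the triangle inequality. It then balances the two bounds and solves the resulting recurrence. That argument assumes exact subproblems, and it measures success against the unknown value $(1+\epsilon)r^*$. Ding [6] extends it to centers that lie near the exact ones. To reach the theorems of [9] along this route, one must also convert an error in the radius into an error in the center. One must further count the iterations in which the center is already good but the stopping test still fails.

Yıldırım [12] and Clarkson [5] obtain $O(1/\epsilon)$ bounds from the Frank–Wolfe method on the dual problem. The optimal core-set size is $\lceil1/\epsilon\rceil$ [2]. The recent work [7] also controls the motion of exact centers, using the fact that the center lies in the convex hull of the contact points.

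Our proof takes two ideas from [1]: the triangle inequality through the next center, and the reciprocal of the gap as a potential. The midpoint estimate (Lemma 2) is classical. It is the usual way to show that circumcenters exist and are unique [4, Proposition II.2.7], and [9] mentions its qualitative form for uniqueness.

Our contribution is to show that this estimate, applied to the *computed* centers, is all that is needed. The iteration count then uses no exact center and no optimality condition. The half-space lemma, the comparison lemmas, the balancing step and the rounds all drop out. The price is a constant much larger than that of [1], which we have not tried to optimize.

**Outline of paper.** Section 2 records the cost of the subproblem solver, which matters only for the running time. Section 3 states the algorithm and the theorems. Section 4 proves them, and Section 5 lists two questions.

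## 2. SOCP FORMULATION

For a union $X$ of $m$ balls $B_{c_i,r_i}$, finding $\mathrm{MEB}(X)$ is the second-order cone program (SOCP)

$$\min_{c,\rho}\ \rho\quad\text{subject to}\quad\|c-c_i\|+r_i\le\rho,\qquad i=1,\dots,m.$$

As in [9], it is solved by an interior-point method. We quote the general bound for such methods ([10]; [11, Section 2.4]).

> Let $D$ be a bounded open convex set with a self-concordant barrier of parameter $\vartheta$. Suppose we are given $x_0$ such that $D$ contains the open ball of radius $\alpha$ about $x_0$ and lies in the ball of radius $\beta$ about $x_0$. For $\gamma\in(0,1)$, the barrier method minimizes a linear function over $D$, to within $\gamma$ times its range on $D$, in $O\big(\sqrt\vartheta\log\frac{\vartheta\beta}{\alpha\gamma}\big)$ Newton steps.

**Lemma 1.** *For $\delta\in(0,1)$, a $(1+\delta)$-approximation of $\mathrm{MEB}(X)$ can be found in time $O\big(\sqrt m\,d^2(m+d)\log\frac m\delta\big)$.*

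*Proof.* Let $L=\max_{x\in X}\|x-c_1\|$, so that $L\le2r(X)$. We may assume $L>0$. Let $D$ be the set of pairs $(c,\rho)$ with $\|c-c_i\|+r_i<\rho<3L$ for all $i$. Its standard barrier,

$$-\log(3L-\rho)-\sum_i\log\big((\rho-r_i)^2-\|c-c_i\|^2\big),$$

has $\vartheta\le2m+1$, and a Newton step costs $O(md^2+d^3)$. Take $x_0=(c_1,2L)$, $\alpha=L/2$, $\beta=4L$ and $\gamma=\delta/6$. The error in $\rho$ is then at most $3L\gamma\le\delta\,r(X)$. □

## 3. THE ALGORITHM

The following is Algorithm 1 of [9].

> **Algorithm 1.** *Input:* $n$ points or balls $S$ in $\mathbb{R}^d$, and $\epsilon\in(0,1)$.
>
> 1. Pick any point of $S$. Let $q\in S$ be farthest from it, and let $q'\in S$ be farthest from $q$. Set $X\leftarrow\{q,q'\}$ and $\delta\leftarrow\epsilon^2/163$.
> 2. Use the SOCP solver to find a $(1+\delta)$-approximation $B_{c,\rho}$ of $\mathrm{MEB}(X)$.
> 3. If $S\subseteq B_{c,(1+\epsilon/2)\rho}$, return this ball and $X$.
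> 4. Otherwise add to $X$ a point $p\in S$ farthest from $c$, and go to Step 2.

To obtain a core-set made of input balls, one may insert an input ball containing each chosen point in place of the point itself. The proofs cover both versions.

**Theorem 1** ([9]). *For $n$ points or balls in $\mathbb{R}^d$ and $\epsilon\in(0,1)$, the output of Algorithm 1 is a $(1+\epsilon)$-approximation of $\mathrm{MEB}(S)$. The running time is*

$$O\Big(\frac{nd}{\epsilon}+\frac{d^2}{\epsilon^{3/2}}\Big(\frac1\epsilon+d\Big)\log\frac1\epsilon\Big).$$

*For $d=O(1/\epsilon)$ this is $O\big(\frac{nd}{\epsilon}+\frac1{\epsilon^{4.5}}\log\frac1\epsilon\big)$.*

**Theorem 2** ([9], here with an explicit constant). *On the same inputs, Algorithm 1 executes Step 4 fewer than $576/\epsilon$ times. The set $X$ that it returns is an $\epsilon$-core-set of $S$ of size $O(1/\epsilon)$.*

## 4. ANALYSIS OF THE ALGORITHM

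We begin with the midpoint estimate.

**Lemma 2.** *If $X\subseteq B_{a,s}\cap B_{b,s}$, then $\|a-b\|\le2\sqrt{s^2-r(X)^2}$.*

*Proof.* By the parallelogram law, every $x\in X$ satisfies

$$\Big\|x-\frac{a+b}2\Big\|^2=\frac{\|x-a\|^2+\|x-b\|^2}2-\frac{\|a-b\|^2}4\le s^2-\frac{\|a-b\|^2}4 .$$

Hence $r(X)^2\le s^2-\|a-b\|^2/4$. □

One application shows that the output is correct.

**Lemma 3.** *If Algorithm 1 stops, it returns a $(1+\epsilon)$-approximation of $\mathrm{MEB}(S)$ and an $\epsilon$-core-set of $S$.*

*Proof.* Let $\mathrm{MEB}(X)=B_{a,r}$. The returned ball has center $c$ and contains $S$. Its radius is at most $(1+\epsilon/2)(1+\delta)r\le(1+2\epsilon/3)r$, and $r\le r^*$. This proves the first claim. Lemma 2 with $s=(1+\delta)r$ gives $\|a-c\|\le2r\sqrt{3\delta}\le\epsilon r/3$. Therefore $S\subseteq B_{a,(1+\epsilon)r}$. □

A second application counts the iterations.

*Proof of Theorem 2.* By Lemma 3, only the count remains. If $r^*=0$, the first iteration stops, so choose the unit of length to make $r^*=1$.

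Consider an iteration that does not stop, with working set $X$, computed center $c$ and farthest point $p$. Let $X_+$ and $c_+$ be the working set and computed center of the next iteration. Put

$$r=r(X),\qquad r_+=r(X_+),\qquad s=(1+\delta)r_+,\qquad w=\sqrt{s^2-r^2},$$

and note that $r\le r_+\le1$. Both $B_{c,s}$ and $B_{c_+,s}$ contain $X$, and the second also contains $p$. By Lemma 2,

$$\|p-c\|\le\|p-c_+\|+\|c_+-c\|\le s+2w\le r+3w.$$

The left side is at least $1$, because $p$ is a farthest point of $S$. It is also at least $(1+\epsilon/2)r$, because the test in Step 3 failed. Thus

$$1-r\le3w\qquad\text{and}\qquad\epsilon r\le6w.\tag{1}$$

The second inequality makes the solver's error small compared with $w^2$:

$$s^2-r_+^2\le2\delta s^2=\tfrac2{163}\,\epsilon^2(r^2+w^2)\le\tfrac{74}{163}\,w^2\le\tfrac12w^2 .$$

Since $w^2=s^2-r^2$, it follows that

$$\tfrac12w^2\le r_+^2-r^2\le2(r_+-r).\tag{2}$$

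Now let $g=1+\epsilon-r$ and $g_+=1+\epsilon-r_+$, so that $\epsilon\le g_+\le g$. By (1), we have $g=(1+\epsilon)(1-r)+\epsilon r\le12w$. Together with (2), this gives

$$\frac1{g_+}-\frac1g=\frac{r_+-r}{g\,g_+}\ge\frac{w^2/4}{(12w)^2}=\frac1{576}.$$

So each execution of Step 4 raises $1/g$ by at least $1/576$. As $1/g$ always lies in $(0,1/\epsilon]$, there are fewer than $576/\epsilon$ executions. □

*Proof of Theorem 1.* By Theorem 2 the algorithm stops after $O(1/\epsilon)$ iterations, and by Lemma 3 its output is correct. The farthest point of a ball $B_{c_i,r_i}$ from $c$ lies at distance $\|c-c_i\|+r_i$, on a ray from $c$ through $c_i$. Hence Steps 1, 3 and 4 each take time $O(nd)$. By Lemma 1 with $m=O(1/\epsilon)$, Step 2 takes time $O\big(\frac{d^2}{\sqrt\epsilon}(\frac1\epsilon+d)\log\frac1\epsilon\big)$. Multiplying by the number of iterations gives the stated bounds. □

**Remark 1.** The proof of Theorem 2 does not use the choice of $q$ and $q'$, so any single starting point of $S$ would do. It also uses the parallelogram law only as an upper bound on the distance to a midpoint, and that bound holds in every CAT(0) space [4]. Theorem 2 therefore holds, with the same proof, for a compact set $S$ in a complete CAT(0) space, given procedures that carry out the steps of the algorithm.

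**Remark 2.** If the solver may return any $(1+\delta)$-approximation, then $\delta=O(\epsilon^2)$ is necessary for a bound independent of $d$. Take $\epsilon\le1/2$, $\delta=\epsilon^2/2$ and $S=\{\pm e_1,\dots,\pm e_d\}$, and start from $X=\{\pm e_1\}$. While some $e_j$ is orthogonal to all of $X$, the solver may return the center $\epsilon e_j$ with radius $\sqrt{1+\epsilon^2}\le1+\delta$. The farthest point is then $-e_j$, at distance $1+\epsilon>(1+\epsilon/2)(1+\delta)$, and it is inserted. Thus $X$ grows to $d+1$ points.

## 5. OPEN PROBLEMS

This note leaves two questions about constants.

1. Can an equally short argument for Algorithm 1 bring the constant $576$ close to those known for exact subproblems [1; 5]?
2. For small $\epsilon$, what is the supremum of the values $\kappa$ for which $\delta=\kappa\epsilon^2$ guarantees $O(1/\epsilon)$ iterations? By Theorem 2 and Remark 2, it lies between $1/163$ and $1/2$.
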